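\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A characterization of second-order weak sharp minima of general nonconvex set-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Ouyang, Ye and Zhang gave necessary conditions and, separately, sufficient conditions for quadratic growth with respect to a nonisolated solution set. We close the gap between them. For an arbitrary closed constraint set, and under metric subregularity alone, we prove a multiplier rule which is necessary and sufficient and which gives the exact growth modulus. For nondegenerate nonlinear, complementarity-constrained and semidefinite programs we compute its curvature term. This term compares multipliers with slacks along the solution set, and it can be positive for polyhedral constraints. We also determine the cones for which the earlier necessary conditions are already sufficient: with a surjective constraint Jacobian at the vertex, these are exactly the subspaces and the closed halves of subspaces.

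\medskip
\noindent{\bf Key words.} second-order weak sharp minima, nonisolated solutions, growth modulus, no-gap optimality condition, M-multiplier, second-order tangent set
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{op}
\min f(x)\quad{\rm s.t.}\quad g(x)\in K,
\end{equation}
with $C^2$ data $f:\R^n\to\R$, $g:\R^n\to\R^m$ and a closed set $K\subset\R^m$. Convex sets $K$ give nonlinear and conic programs, and nonconvex ones give, among others, programs with complementarity constraints.

Write $\Phi:=g^{-1}(K)$ and let $S$ be the solution set. A point $\bar x\in S$ is a \emph{local second-order weak sharp minimizer} if, for some $\kappa>0$,
\begin{equation}\label{qg}
f(x)\ge f(\bar x)+\kappa\dist(x,S)^2\quad\text{for all }x\in\Phi\text{ near }\bar x.
\end{equation}
The supremum of the constants $\kappa\ge0$ satisfying \eqref{qg} is the \emph{growth modulus}
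$$\kappa^*:=\liminf_{x\to\bar x,\ x\in\Phi\setminus S}\frac{f(x)-f(\bar x)}{\dist(x,S)^2}\in[0,\infty].$$

For isolated solutions there is a large theory of no-gap conditions and exact moduli \cite{BCS,BS,CW,MMS,ZD}, and nonconvex sets $K$ are treated in \cite{BGYZZ,GYZ,OYZ}. For nonisolated solutions without constraints, \eqref{qg} is equivalent to the Morse--Bott property \cite{RB}. Studniarski and Ward \cite{SW} characterized weak sharp minima in primal terms, through derivatives whose base point moves in $S$. Bonnans and Ioffe \cite{BI} studied \eqref{qg} for nonlinear programs by means of approximate multipliers at a projection onto $S$; see also \cite[Section 3.5]{BS}. Their approach rests on convex duality.

The closest work is that of Ma, Ouyang, Ye and Zhang \cite{MOYZ}. Put $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$ and $C(x):=\{d\mid\nabla g(x)d\in T_K(g(x)),\ \nabla f(x)d\le0\}$. Their main necessary condition \cite[Theorem 3.8]{MOYZ} assumes \eqref{qg} and the metric subregularity constraint qualification (MSCQ). For $x\in S$ near $\bar x$ and $d\in C(x)$ with $T_K^2(g(x);\nabla g(x)d)\ne\emptyset$, it gives a directional M-multiplier $\lambda$ with
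\begin{equation}\label{old}
\nabla^2_{xx}L(x,\lambda)(d,d)-\hat\sigma_{T_K^2(g(x);\nabla g(x)d)}(\lambda)\ge2\kappa\dist(d,T_S(x))^2,
\end{equation}
where $\hat\sigma$ is the lower generalized support function of \cite{GYZ}. The necessary conditions of \cite{MOYZ} all follow from the optimality of the points of $S$ together with the \emph{neighborhood condition}
\begin{equation}\tag{N$_\kappa$}\label{N}
\begin{gathered}
\nabla f(x)h+\nabla^2f(x)(d,d)\ge2\kappa\dist(d,T_S(x))^2\\
\text{for all }x\in S\text{ near }\bar x,\ d\in C(x),\ h\in T^2_\Phi(x;d).
\end{gathered}
\end{equation}
For convex $K$, conditions of this type are sufficient under uniform second-order regularity and uniform approximation of critical cones \cite[Theorem 3.155]{BS}. The sufficient conditions of \cite[Section 4]{MOYZ} avoid these assumptions but are not necessary. They use second-order tangent sets relative to $S$, whose computation is left open there.

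Our aim is to strengthen \eqref{old} to a characterization, and to find out when this strengthening is needed.
\begin{enumerate}[(1)]
\item Under MSCQ, and for every closed $K$, Theorems \ref{nec} and \ref{main} give a multiplier rule which is equivalent to $\kappa^*>0$ and which determines $\kappa^*$. No regularity of $S$ is assumed. The rule uses a second-order tangent set in which the base point in $S$ and the step length vary together.
\item Under nondegeneracy we compute this set, with explicit formulas for nonlinear, complementarity-constrained and semidefinite programs (Propositions \ref{half} and \ref{expl}, Corollary \ref{closed}). Strict complementarity and constant rank are not required.
\item Theorem \ref{pos} gives four cases in which \eqref{N} implies $\kappa^*\ge\kappa$. Theorem \ref{dich} shows that \eqref{N} fails to be sufficient for every closed cone other than a subspace or half of one, even with linear $g$ and polynomial $f$.
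\end{enumerate}

Section 2 collects definitions. Sections 3 and 4 treat necessary and sufficient conditions, Section 5 studies \eqref{N}, and Section 6 concludes.

\section{Notations and Preliminary Results}

The closed unit ball is $\B$. For a closed set $A$, the symbols $P_A$, $T_A$, $N_A^P$, $\hat N_A$ and $N_A$ denote the projection, the contingent cone, and the proximal, Fr\'echet and limiting normal cones \cite{RW}. We write $t_k\downarrow0$ if $0<t_k\to0$. With Painlev\'e--Kuratowski upper limits,
$$T_A^2(x;d):=\limsup_{t\downarrow0}\frac{A-x-td}{t^2/2},\qquad N_A(x;d):=\limsup_{t\downarrow0,\,d'\to d}N_A(x+td').$$
The set of directional M-multipliers is
$$\Lambda(x;d):=\{\lambda\in N_K(g(x);\nabla g(x)d)\mid\nabla_xL(x,\lambda)=0\}.$$
MSCQ holds at $\bar x$ with constant $\tau$ if $\dist(x,\Phi)\le\tau\dist(g(x),K)$ for all $x$ near $\bar x$.

Throughout, $\bar x\in S$ is fixed. For a $C^2$ mapping $F$ we have
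\begin{equation}\label{taylor}
F(u+td')=F(u)+t\nabla F(u)d'+\tfrac12t^2\nabla^2F(\bar x)(d,d)+o(t^2)
\end{equation}
as $u\to\bar x$, $t\downarrow0$ and $d'\to d$. Since proximal normals are polar to tangent vectors,
\begin{equation}\label{polar}
\dist(e,T_S(u))\ge\langle\nu,e\rangle\quad\text{for all }e\in\R^n\text{ and all unit }\nu\in N^P_S(u).
\end{equation}

The next definition combines the moving base points of \cite{SW,MOYZ} with the varying directions of the upper second-order approximation sets in \cite{BCS}.

\begin{definition}\label{test}
A \emph{test sequence} is a sequence $\xi=\{(u_k,t_k)\}$ with $S\ni u_k\to\bar x$ and $t_k\downarrow0$. Let $d\in\R^n$.
\begin{enumerate}[(i)]
\item Put $r_\xi(d):=\liminf_k\dist(u_k+t_kd,S)/t_k$. We call $(\xi,d)$ a \emph{normal pair} if $r_\xi(d)=\|d\|=1$.
\item The \emph{second-order tangent set along $\xi$}, denoted by $T^2_\xi(d)$, consists of all $(\beta,w)\in\R\times\R^m$ such that, along a subsequence, there are $d_k\to d$ and $w_k\to w$ with
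$$g(u_k)+t_k\nabla g(u_k)d_k+\tfrac12t_k^2w_k\in K,\qquad\limsup_k\frac{2\nabla f(u_k)d_k}{t_k}\le\beta.$$
\item The set $\Lambda_\xi(d)$ of \emph{M-multipliers along $\xi$} consists of all $\lambda$ with $\nabla_xL(\bar x,\lambda)=0$ such that, along a subsequence, there are $v_k\to\nabla g(\bar x)d$ and $\lambda_k\to\lambda$ with $\lambda_k\in N_K(g(u_k)+t_kv_k)$.
\end{enumerate}
\end{definition}

These objects involve no second derivatives of $f$ or $g$, and $\Lambda_\xi(d)\subset N_K(g(\bar x))$. If $S$ is a $C^1$ manifold near $\bar x$, then $(S-u_k)/t_k\to T_S(\bar x)$, so that
\begin{equation}\label{manifold}
r_\xi(d)=\dist(d,T_S(\bar x))\quad\text{for every }\xi.
\end{equation}
In that case $(\xi,d)$ is a normal pair exactly when $d$ is a unit vector in $N_S(\bar x)$.

The following projection argument is standard; compare \cite{SW} and \cite[Theorem 4.4]{MOYZ}.

\begin{lemma}\label{extremal}
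If $\kappa^*<\infty$, there are a normal pair $(\xi,d)$ and unit vectors $d_k\in N_S^P(u_k)$ with $d_k\to d$, $u_k+t_kd_k\in\Phi$ and
\begin{equation}\label{ext}
\frac{2\nabla f(u_k)d_k}{t_k}\to\beta^*:=2\kappa^*-\nabla^2f(\bar x)(d,d).
\end{equation}
Moreover, $(\beta^*,\nabla^2g(\bar x)(d,d))\in T^2_\xi(d)$. These properties pass to subsequences.
\end{lemma}

\begin{proof}
Let $x_k\in\Phi\setminus S$ realize $\kappa^*$. Take $u_k\in P_S(x_k)$, $t_k:=\|x_k-u_k\|$ and $d_k:=(x_k-u_k)/t_k$, and pass to a subsequence with $d_k\to d$. Then $1\ge\dist(u_k+t_kd,S)/t_k\ge1-\|d_k-d\|$, so the pair is normal. The other assertions follow from \eqref{taylor} for $f$ and $g$, since $f(u_k)=f(\bar x)$ and $g(x_k)\in K$.
\end{proof}

For explicit computations we use the reduction of \cite[Section 3.4.4]{BS}, allowing the cone to be nonconvex.

\begin{definition}\label{nd}
The point $\bar x$ is \emph{nondegenerate} if there are a closed cone $Z$ and a $C^2$ mapping $\Xi$ such that $\Xi(g(\bar x))=0$, $K=\Xi^{-1}(Z)$ near $g(\bar x)$, and $G:=\Xi\circ g$ has a surjective Jacobian at $\bar x$.
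\end{definition}

Nondegeneracy implies MSCQ, because $G$ is metrically regular and $\Xi$ is locally Lipschitz. By the change-of-coordinates rule \cite[Exercise 6.7]{RW}, each $u\in S$ near $\bar x$ has a unique $\mu(u)$ with $\nabla f(u)^T+\nabla G(u)^T\mu(u)=0$. The same rule shows that
$$\lambda(u):=\nabla\Xi(g(u))^T\mu(u)\in\hat N_K(g(u))$$
is the only $\lambda\in N_K(g(u))$ with $\nabla_xL(u,\lambda)=0$. Both $\mu$ and $\lambda$ are continuous, and we put $\bar\lambda:=\lambda(\bar x)$.

For the positive semidefinite cone $K=\mathbb S^\ell_+$ we always use the standard reduction \cite[Example 3.140]{BS}. Nondegeneracy then means that the map sending $d$ to the compression of $\nabla g(\bar x)d$ to $\ker g(\bar x)$ is onto. Also, $G(u)=0$ means that $g(u)$ and $g(\bar x)$ have the same rank.

\section{Necessary optimality conditions for second-order weak sharp minima}

We first prove a multiplier rule under MSCQ, and then evaluate it at nondegenerate points.

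\begin{theorem}\label{nec}
Suppose that \eqref{qg} holds with $\kappa\ge0$ and that MSCQ holds at $\bar x$ with constant $\tau$. For every test sequence $\xi$, every $d\in\R^n$ and every $(\beta,w)\in T^2_\xi(d)$, there is $\lambda\in\Lambda_\xi(d)$ with $\|\lambda\|\le\tau\|\nabla f(\bar x)\|$ and
\begin{equation}\label{rule}
\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\langle\lambda,w\rangle+\beta\ge2\kappa\,r_\xi(d)^2.
\end{equation}
\end{theorem}

\begin{proof}
Put $A:=\nabla g(\bar x)$, $R:=\tau\|\nabla f(\bar x)\|$, $r:=r_\xi(d)$ and
$$q:=\nabla^2g(\bar x)(d,d)-w,\qquad\Delta:=2\kappa r^2-\nabla^2f(\bar x)(d,d)-\beta.$$
Then \eqref{rule} reads $\langle\lambda,q\rangle\ge\Delta$. Work along the subsequence in Definition \ref{test}(ii), and set
$$s_k:=t_k^2/2,\qquad z_k:=g(u_k)+t_k\nabla g(u_k)d_k+s_kw_k\in K,\qquad K_k:=(K-z_k)/s_k.$$
The functions $\dist(\cdot,K_k)$ are $1$-Lipschitz and vanish at $0$. Along a further subsequence they converge, uniformly on bounded sets, to a $1$-Lipschitz function $\rho$.

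We first show that
\begin{equation}\label{pen}
\nabla f(\bar x)h+R\rho(q+Ah)\ge\Delta\quad\text{for all }h\in\R^n.
\end{equation}
Let $x_k:=u_k+t_kd_k+s_kh$. By \eqref{taylor}, $g(x_k)=z_k+s_k(q+Ah)+o(s_k)$. Hence MSCQ gives $x_k'\in\Phi$ with $\|x_k'-x_k\|\le\tau s_k\rho(q+Ah)+o(s_k)$. Applying \eqref{taylor} to $f$, we get
$$f(x_k')-f(\bar x)\le s_k\big[\beta+\nabla^2f(\bar x)(d,d)+\nabla f(\bar x)h+R\rho(q+Ah)\big]+o(s_k).$$
Since $x_k'=u_k+t_kd+o(t_k)$, the left side is at least $2\kappa r^2s_k+o(s_k)$ by \eqref{qg}. This proves \eqref{pen}.

We now argue as in the proof of nonsmooth mean value inequalities. Fix $\varepsilon>0$ and define on $\R^n\times[0,1]$
$$\Psi_k(h,\theta):=\nabla f(\bar x)h+R\dist(\theta q+Ah,K_k)+\varepsilon\|h\|-\theta(\Delta-\varepsilon).$$
By \eqref{pen}, the limit $\Psi$ of these functions satisfies
$$\Psi(h,1)\ge\varepsilon,\qquad\Psi(h,\theta)\ge\varepsilon\|h\|-R\|q\|-2|\Delta|.$$
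Choose $M>0$ such that $\Psi(h,\theta)\ge\varepsilon$ whenever $\|h\|=M$. Since $\Psi_k(0,0)=0$, for large $k$ a minimizer $(h_k,\theta_k)$ of $\Psi_k$ on $M\B\times[0,1]$ has $\|h_k\|<M$ and $\theta_k<1$.

A limiting subgradient of a distance function has norm at most one and is a limiting normal at a nearest point \cite[Example 8.53]{RW}. Fermat's rule and the calculus for Lipschitz functions \cite[Chapter 10]{RW} therefore give $\zeta_k\in P_{K_k}(\theta_kq+Ah_k)$ and $\lambda_k\in N_{K_k}(\zeta_k)=N_K(z_k+s_k\zeta_k)$ with
$$\|\lambda_k\|\le R,\qquad\|\nabla_xL(\bar x,\lambda_k)\|\le\varepsilon,\qquad\langle\lambda_k,q\rangle\ge\Delta-\varepsilon.$$
The last inequality is the optimality condition in $\theta$, and it uses $\theta_k<1$. As $0\in K_k$, the sequence $\zeta_k$ is bounded. Thus $z_k+s_k\zeta_k=g(u_k)+t_kv_k$ with $v_k\to Ad$.

For $\varepsilon=1/j$, choose such an index $k_j>k_{j-1}$ with $\|v_{k_j}-Ad\|\le1/j$. Any cluster point of the corresponding multipliers has the required properties.
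\end{proof}

Constant base points already give the necessary conditions of \cite{MOYZ}.

\begin{corollary}\label{point}
Under the assumptions of Theorem \ref{nec}, let $x\in S$ be near $\bar x$ and let $d\in C(x)$. For every $w\in T_K^2(g(x);\nabla g(x)d)$ there is $\lambda\in\Lambda(x;d)$ with
$$\nabla^2_{xx}L(x,\lambda)(d,d)-\langle\lambda,w\rangle\ge2\kappa\dist(d,T_S(x))^2.$$
In particular, \eqref{N} holds. If $\dist(d,N^P_S(x))\le\varepsilon\|d\|$ with $\varepsilon\in[0,1)$, the right side is at least $2\kappa(1-\varepsilon^2)\|d\|^2$.
\end{corollary}

\begin{proof}
Both \eqref{qg} and MSCQ hold at $x$. Apply Theorem \ref{nec} at $x$ with $u_k\equiv x$, $d_k\equiv d$, $\beta=0$ and the steps $t_k$ that generate $w$. Here $\Lambda_\xi(d)\subset\Lambda(x;d)$ and $r_\xi(d)\ge\dist(d,T_S(x))$. For $h\in T^2_\Phi(x;d)$, the choice $w=\nabla g(x)h+\nabla^2g(x)(d,d)$ gives \eqref{N}. Finally, the projection $\nu$ of $d$ onto the closure of the convex cone $N_S^P(x)$ satisfies $\langle\nu,d\rangle=\|\nu\|^2\ge(1-\varepsilon^2)\|d\|^2$, so \eqref{polar} gives the last assertion.
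\end{proof}

The corresponding statement \cite[Theorem 3.9(ii)]{MOYZ} uses Clarke multipliers, the directional Robinson condition and the factor $(1-2\varepsilon)^2$ with $\varepsilon<1/2$.

We turn to moving base points. At a nondegenerate point, define the \emph{curvature along $\xi$} by
\begin{equation}\label{curv}
\varphi_\xi(v):=\liminf_{\substack{k\to\infty,\ v'\to v\\ g(u_k)+t_kv'\in K}}\frac{-2\langle\lambda(u_k),v'\rangle}{t_k},
\end{equation}
with value $+\infty$ if there are no admissible sequences. This is a version, with moving base point, of the second subderivative of the indicator of $K$ and of the curvature functional in \cite{CW}.

\begin{proposition}\label{half}
If $\bar x$ is nondegenerate, then $\Lambda_\xi(d)\subset\{\bar\lambda\}$ and
$$T^2_\xi(d)=\{(\beta,w)\mid\beta-\langle\bar\lambda,w\rangle\ge\varphi_\xi(\nabla g(\bar x)d)\}.$$
Consequently, \eqref{qg} with $\kappa\ge0$ implies
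\begin{equation}\label{ndrule}
\nabla^2_{xx}L(\bar x,\bar\lambda)(d,d)+\varphi_\xi(\nabla g(\bar x)d)\ge2\kappa\,r_\xi(d)^2.
\end{equation}
\end{proposition}

\begin{proof}
The first assertion is the uniqueness of the multiplier. Let $(\beta,w)\in T^2_\xi(d)$ and put $v_k:=\nabla g(u_k)d_k+\frac12t_kw_k$. Since $\nabla_xL(u_k,\lambda(u_k))=0$,
\begin{equation}\label{ident}
\frac{-2\langle\lambda(u_k),v_k\rangle}{t_k}=\frac{2\nabla f(u_k)d_k}{t_k}-\langle\lambda(u_k),w_k\rangle.
\end{equation}
This gives the inclusion ``$\subset$''.

Conversely, let $(\beta,w)$ lie in the right side. Let $v_k'\to\nabla g(\bar x)d$ realize \eqref{curv} along a subsequence, and put $z_k':=g(u_k)+t_kv_k'\in K$. Consider
$$F_k(h):=\Xi\big(g(u_k)+\nabla g(u_k)h+\tfrac12t_k^2w\big).$$
We have $F_k(t_kd)=\Xi(z_k')+o(t_k)$, and $\nabla F_k(h)$ tends to the surjective matrix $\nabla G(\bar x)$ as $k\to\infty$ and $h\to0$. The Lyusternik--Graves theorem gives $d_k\to d$ with $F_k(t_kd_k)=\Xi(z_k')$. Define $v_k$ as above with $w_k\equiv w$, and let $z_k:=g(u_k)+t_kv_k$. Then $\Xi(z_k)=\Xi(z_k')$, so $z_k\in K$. Both points are within $O(t_k)$ of $g(u_k)$, and $z_k-z_k'=o(t_k)$. Hence
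$$0=\langle\mu(u_k),\Xi(z_k)-\Xi(z_k')\rangle=t_k\langle\lambda(u_k),v_k-v_k'\rangle+o(t_k^2).$$
Thus $v_k$ also realizes \eqref{curv}, and \eqref{ident} gives $(\beta,w)\in T^2_\xi(d)$. Theorem \ref{nec} now yields \eqref{ndrule}.
\end{proof}

The limits in the next proposition are taken in $[-\infty,\infty]$. They exist after passing to a subsequence of $\xi$, and we assume that this has been done. Part (i) covers nonlinear and complementarity-constrained programs with linearly independent active gradients, once the inactive constraints are removed.

\begin{proposition}\label{expl}
\begin{enumerate}[\rm(i)]
\item Let $K$ be a union of faces $K_J:=\{z\in\R^m_+\mid z_i=0\ \forall i\notin J\}$, $J\in\mathcal J$. Suppose that $g(\bar x)=0$ and $\nabla g(\bar x)$ is onto. Put $y(u):=-\lambda(u)$, $a:=\lim g(u_k)/t_k$ and $b:=\lim y(u_k)/t_k$. Then
$$\varphi_\xi(v)=2\sum_{i:\,v_i>0}b_iv_i$$
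if $a+v\ge0$ and the support of $a+v$ is contained in some $J\in\mathcal J$. Otherwise $\varphi_\xi(v)=\infty$.
\item Let $K=\mathbb S^\ell_+$ and let $\bar x$ be nondegenerate. Write $g(u_k)=P_k\diag(p^k)P_k^T$ and $-\lambda(u_k)=P_k\diag(y^k)P_k^T$ with orthogonal matrices $P_k\to P$. Put
$$a:=\lim p^k/t_k,\quad b:=\lim y^k/t_k,\quad I:=\{i\mid a_i=\infty\},\quad J:=\{j\mid b_j=\infty\},$$
and $\omega_{ij}:=\lim y_j^k/p_i^k$ for $i\in I$, $j\in J$. With $H:=P^TVP$ and $\infty\cdot0:=0$,
$$\varphi_\xi(V)=2\sum_{j\notin J}b_jH_{jj}+2\sum_{i\in I,\,j\in J}\omega_{ij}H_{ij}^2$$
if $\diag(a_{I^c})+H_{I^cI^c}\succeq0$ and $H_{jj}=0$ for all $j\in J$. Otherwise $\varphi_\xi(V)=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\lambda(u)\in\hat N_K(g(u))$, we have $y_i(u)g_i(u)=0$ for all $i$. Suppose that $J\in\mathcal J$ contains all $j$ with $a_j=\infty$. We claim that $b_i>-\infty$ for $i\in J$. With $e_j$ the coordinate vectors, the sequence $e_i-\sum_{j\notin J}g_j(u_k)e_j/t_k$ converges and is admissible in \eqref{curv}, with quotient $2y_i(u_k)/t_k$. The claim follows, because $\varphi_\xi>-\infty$ everywhere by \eqref{ndrule} with $\kappa=0$.

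Let $v^k\to v$ be admissible along a subsequence. We may assume that $g(u_k)+t_kv^k\in K_J$ for a fixed $J\in\mathcal J$. Then $a+v\ge0$ has support in $J$. The term $y_i(u_k)v_i^k/t_k$ vanishes unless $g_i(u_k)=0$, $v_i^k>0$ and $i\in J$. By the claim, its lower limit is nonnegative if $v_i\le0$, and it tends to $b_iv_i$ if $v_i>0$. This proves ``$\ge$''. Under the stated conditions on $v$, equality is obtained with $v_i^k:=v_i$ if $a_i+v_i>0$ and $v_i^k:=-g_i(u_k)/t_k$ otherwise.

(ii) Here $p^k,y^k\ge0$ and $p_i^ky_i^k=0$. A matrix $P_kH^kP_k^T$ with $H^k\to H$ is admissible exactly when $M^k:=\diag(p^k)/t_k+H^k\succeq0$. Its quotient in \eqref{curv} is $2\sum_jy_j^kH^k_{jj}/t_k$, and the terms with $j\notin J$ tend to $2b_jH_{jj}$.

The block $M^k_{II}$ is a bounded perturbation of a diagonal matrix whose diagonal entries tend to $\infty$. For $j\in J$, the Schur complement of this block gives
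\begin{equation}\label{schur}
H^k_{jj}=M^k_{jj}\ge H^k_{jI}(M^k_{II})^{-1}H^k_{Ij}=(1+o(1))\sum_{i\in I}\frac{t_k(H^k_{ij})^2}{p_i^k}.
\end{equation}
A bounded quotient forces $H_{jj}=0$ for $j\in J$. Also, $M^k_{I^cI^c}\succeq0$ gives the stated matrix inequality in the limit. Together with \eqref{schur}, this proves ``$\ge$''.

For the converse, let $H^k$ agree with $H$ in the rows and columns indexed by $I$, and define its remaining block by
$$M^k_{I^cI^c}:=H_{I^cI}(M^k_{II})^{-1}H_{II^c}+\diag(a_{I^c})+H_{I^cI^c}.$$
Then $M^k\succeq0$, $H^k\to H$, and equality holds in \eqref{schur}.
\end{proof}

For $u_k\equiv\bar x$, part (ii) reduces to the classical sigma term of semidefinite programming. The next example shows that Theorem \ref{nec} is strictly stronger than the necessary conditions of \cite{MOYZ}.

\begin{example}\label{ex}
Let $c\ge0$, $\bar x=0\in\R^3$, $g(x):=(x_1,x_2)$ and
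$$f(x):=(x_1+x_2-x_3^2)^2+(cx_3^2+x_3^4)x_2.$$
Let $K$ be $\R^2_+$ or the complementarity set $\{z\in\R^2_+\mid z_1z_2=0\}$. Then $S=\{(s^2,0,s)\mid s\in\R\}$ and $y(s^2,0,s)=(0,cs^2+s^4)$.

Condition (N$_1$) holds for every $c$. At a solution with $s\ne0$, critical directions have $d_2=0$, we have $\nabla f(x)h\ge0$ on $T^2_\Phi(x;d)$, and
$$\nabla^2f(x)(d,d)=2(d_1-2sd_3)^2\ge2\dist(d,T_S(x))^2.$$
At the origin, $\nabla f=0$ and $2(d_1+d_2)^2\ge2(d_1^2+d_2^2)$ on $C(0)$.

Now take $s_k\downarrow0$, $u_k=(s_k^2,0,s_k)$, $t_k=\sqrt2s_k^2$ and $d=(-1,1,0)/\sqrt2$. This is a normal pair, with $a=(1/\sqrt2,0)$ and $b=(0,c/\sqrt2)$. Inequality \eqref{ndrule} becomes $c\ge2\kappa$. Hence, for $c=0$, the origin is not a second-order weak sharp minimizer.
\end{example}

A related loss of uniform growth without strict complementarity, for parametric problems, is discussed in \cite{JHHZ}.

\section{Sufficient conditions for second-order weak sharp minima}

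The rule in Theorem \ref{nec} is also sufficient. It needs to be tested only on normal pairs, and no uniform positive lower bound has to be checked.

\begin{theorem}[Characterization and exact modulus]\label{main}
Suppose that MSCQ holds at $\bar x\in S$. Then $\bar x$ is a local second-order weak sharp minimizer if and only if, for every normal pair $(\xi,d)$ and every $(\beta,w)\in T^2_\xi(d)$, there is $\lambda\in\Lambda_\xi(d)$ with
$$\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\langle\lambda,w\rangle+\beta>0.$$
Moreover,
\begin{equation}\label{modulus}
2\kappa^*=\inf_{\substack{(\xi,d)\ {\rm normal}\\(\beta,w)\in T^2_\xi(d)}}\ \sup_{\lambda\in\Lambda_\xi(d)}\Big\{\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\langle\lambda,w\rangle+\beta\Big\},
\end{equation}
and the infimum is attained if it is finite.
\end{theorem}

\begin{proof}
Inequality \eqref{qg} holds for $\kappa=0$ and for all $\kappa\in(0,\kappa^*)$. By Theorem \ref{nec}, every supremum in \eqref{modulus} is therefore at least $2\kappa^*$. If $\kappa^*<\infty$, take the pair in Lemma \ref{extremal} and $(\beta,w)=(\beta^*,\nabla^2g(\bar x)(d,d))$. The expression in braces then equals $2\kappa^*$ for every $\lambda$. This proves \eqref{modulus} and the attainment, and the characterization follows.
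\end{proof}

The proof of the ``if'' part does not use MSCQ. Combining the theorem with Proposition \ref{half} gives a formula with a single multiplier.

\begin{corollary}\label{ndmod}
If $\bar x$ is nondegenerate, then
$$2\kappa^*=\inf_{(\xi,d)\ {\rm normal}}\big\{\nabla^2_{xx}L(\bar x,\bar\lambda)(d,d)+\varphi_\xi(\nabla g(\bar x)d)\big\}.$$
If $\kappa^*<\infty$, the pair in Lemma \ref{extremal} attains the infimum, also after passing to a subsequence. In the settings of Proposition \ref{expl}, one may thus restrict attention to test sequences for which the limits there exist.
\end{corollary}

For nonlinear programs with a smooth solution set, the step length can be eliminated. For $v\in\R^m$ and $u\in S$ near $\bar x$, put
$$\pi_v(u):=\sum_{i:\,v_i>0}y_i(u)v_i,\qquad\gamma_v(u):=\max_{j:\,v_j<0}\frac{|v_j|}{g_j(u)}\in[0,\infty],$$
where an empty maximum is $0$. If $\pi_v(\bar x)>0$, let $\Gamma(v):=\infty$. Otherwise let
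$$\Gamma(v):=2\liminf_{\substack{u\to\bar x,\ u\in S\\ \gamma_v(u)<\infty}}\pi_v(u)\gamma_v(u).$$
Here $u=\bar x$ is allowed, and the lower limit is $\infty$ if there are no admissible sequences.

\begin{corollary}\label{closed}
Let $K=\R^m_+$ and $g(\bar x)=0$. Suppose that $\nabla g(\bar x)$ is onto and that $S$ is a $C^1$ manifold near $\bar x$. Then
$$2\kappa^*=\inf\big\{\nabla^2_{xx}L(\bar x,\bar\lambda)(d,d)+\Gamma(\nabla g(\bar x)d)\ \big|\ d\in N_S(\bar x),\ \|d\|=1\big\}.$$
\end{corollary}

\begin{proof}
By \eqref{manifold} and Corollary \ref{ndmod}, it is enough to show that $\inf_\xi\varphi_\xi(v)=\Gamma(v)$. Proposition \ref{expl}(i) gives $\varphi_\xi(v)=2\lim\pi_v(u_k)/t_k$ if $\lim t_k\gamma_v(u_k)\le1$, and $\varphi_\xi(v)=\infty$ otherwise. Hence $\varphi_\xi(v)\ge\Gamma(v)$.

Conversely, let $u_k$ realize a finite value $\Gamma(v)$. Along a subsequence, $\gamma_v(u_k)$ either tends to $\infty$ or is bounded. In the first case take $t_k:=1/\gamma_v(u_k)$. In the second, $\Gamma(v)=0$, and we take $t_k:=\sqrt{\pi_v(u_k)}+1/k$. In both cases $\varphi_\xi(v)=\Gamma(v)$ along a subsequence.
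\end{proof}

\begin{example}
In Example \ref{ex} with $K=\R^2_+$, we have $\Gamma(v)=\infty$ for $v_2<0$ and $\Gamma(v)=2c\max\{-v_1,0\}v_2$ for $v_2\ge0$. Minimizing $2(v_1+v_2)^2+\Gamma(v)$ over the unit circle gives
$$\kappa^*=\min\{1,c/2\}.$$
The set $S$, the critical cones along $S$ and the derivatives of order at most two at $\bar x$ do not depend on $c$, so they cannot decide whether growth holds. The sufficient condition of \cite[Theorem 4.4]{MOYZ} fails for every $c$, since it requires $\nabla f(x)d=0$ along $S$ for $d=(0,1,0)$.
\end{example}

\begin{example}\label{deg}
For a degenerate problem, let $c\ge0$ and consider at $\bar x=0$
$$\min x_3\quad{\rm s.t.}\quad g(x):=\big(x_1^2+x_2^2x_1-x_3,\ -(cx_2^2+x_2^4)x_1-x_3\big)\in\R^2_-.$$
The Mangasarian--Fromovitz condition holds, $S=\{(0,s,0)\mid s\in\R\}$, and $g=0$ on $S$. The vector $(c+s^2,1)/(1+c+s^2)$ is a Lagrange multiplier at $(0,s,0)$, and it tends to $\lambda:=(c,1)/(1+c)$ as $s\to0$.

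If $(\xi,d)$ is normal and $(\beta,w)\in T^2_\xi(d)$, then $d=(\pm1,0,0)$ and $\lambda\in\Lambda_\xi(d)$. Pairing the inclusion in Definition \ref{test}(ii) with the multiplier at $u_k$ gives $\beta\ge\langle\lambda,w\rangle$. Hence \eqref{modulus} yields $\kappa^*\ge c/(1+c)$. The points with $x_1\ne0$ at which both constraints are active show that equality holds.
\end{example}

\section{Sufficiency of the neighborhood conditions}

We now ask when moving base points can be dispensed with. By \emph{half of a subspace} we mean the intersection of a subspace with a closed linear half-space that does not contain it. We use the condition
\begin{equation}\label{eb}
\exists\,c>0:\quad\nabla f(\bar x)d\ge c\dist(d,C(\bar x))\quad\text{for all }d\in T_\Phi(\bar x).
\end{equation}
At a nondegenerate point it holds if $\nabla f(\bar x)=0$. By Hoffman's lemma, it also holds if $Z$ is a finite union of polyhedral cones.

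\begin{theorem}\label{pos}
Let $\bar x$ be nondegenerate and let \eqref{N} hold with $\kappa>0$. Then $\kappa^*\ge\kappa$ in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $G$ vanishes on $S$ near $\bar x$;
\item \eqref{eb} holds, $C(\bar x)$ is convex, and $T_S(\bar x)$ meets its relative interior;
\item \eqref{eb} holds and $C(\bar x)$ is half of a subspace;
\item $K=\mathbb S^\ell_+$ and $\lambda(u)$ has constant rank on $S$ near $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat (a)--(c) first. Fix $\kappa'\in(0,\kappa)$. It suffices to prove that $\kappa^*\ge\kappa'$.

\emph{Step 1: change of variables.} Let $A:=\nabla G(\bar x)$, let $A^+$ be a right inverse of $A$, and put
$$\chi(x):=x-\bar x+A^+\big(G(x)-A(x-\bar x)\big).$$
Then $\nabla\chi(\bar x)$ is the identity and $A\chi=G$. Thus $\chi$ is a local $C^2$ diffeomorphism which preserves $\kappa^*$ and maps $\Phi$ locally onto the cone $D:=A^{-1}(Z)=T_\Phi(\bar x)$. We work in these coordinates and keep the names $f$ and $S$. Applying \eqref{N} to the arcs $t\mapsto\chi^{-1}(u+te)$ gives
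\begin{equation}\label{line}
\nabla^2f(u)(e,e)\ge2\kappa'\dist(e,T_S(u))^2
\end{equation}
whenever $u\in S$ is near $0$, $\nabla f(u)e=0$ and $u+te\in D$ for small $t>0$.

In cases (b) and (c) we reduce further. Let $x\in D$ be near $0$ and let $x'$ be its projection onto $C(\bar x)$. By \eqref{eb} and the continuity of $\nabla f$,
$$f(x)-f(x')\ge\tfrac c2\|x-x'\|.$$
Hence $S\subset C(\bar x)$ near $0$. The Lipschitz constant of $\dist(\cdot,S)^2$ on $\delta\B$ tends to $0$ with $\delta$, so the growth moduli on $D$ and on $C(\bar x)$ agree. We replace $D$ by $C(\bar x)$ and $\R^n$ by its span. Then $D$ is convex with nonempty interior, $\nabla f(0)=0$, and \eqref{line} remains valid.

Assume that $\kappa^*<\infty$, take $u_k,t_k,d_k,d$ from Lemma \ref{extremal}, and put $Q:=\nabla^2f(0)$. The segment from $u_k$ to $u_k+t_kd_k$ lies in $D$. This follows from $D-u_k=D$ in case (a), and from convexity otherwise. Thus $\nabla f(u_k)d_k\ge0$, and \eqref{ext} gives $\nabla f(0)d=0$ and $2\kappa^*\ge Q(d,d)$. It remains to show that $Q(d,d)\ge2\kappa'$. Since $\nabla f(0)x\ge0$ on $D$ and $f$ is constant on $S$, Taylor's formula at $0$ gives
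\begin{equation}\label{flat}
Q(e,e)\le0\quad\text{for all }e\in T_S(0).
\end{equation}

\emph{Step 2: case {\rm(a)}, and case {\rm(c)} when $T_S(0)\cap\inte D=\emptyset$.} There is a subspace $E$ with $D+E=D$ and $T_S(0)\subset E$, namely $\ker A$ or the boundary of $D$. For $e\in E$, inequality \eqref{line} applies at $u_k$ to both $e$ and $-e$. By \eqref{polar}, in the limit $Q(e,e)\ge2\kappa'\langle d,e\rangle^2$. With \eqref{flat}, this shows that $d\perp T_S(0)$. One of $\pm d$ lies in $D$, so \eqref{line} at $0$ gives $Q(d,d)\ge2\kappa'$.

\emph{Step 3: case {\rm(b)}, which includes the rest of {\rm(c)}.} We show that $\nabla f=0$ on $S$ near $0$. Then \eqref{line} applies at $u_k$ to $d_k$, and $Q(d,d)\ge2\kappa'$ follows from \eqref{polar}.

Choose $e\in T_S(0)\cap\B$ and $\eta>0$ with $e+2\eta\B\subset\inte D$. The form $Q$ is nonnegative on $D$ and, by \eqref{flat}, vanishes at the interior point $e$. Hence $Q\succeq0$ and $e\in W:=\ker Q$. By the implicit function theorem, the points near $0$ at which the gradient of $f$ lies in $W$ form a graph
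$$X(z)=z+\psi(z),\qquad z\in W,\quad\psi(z)\in W^\perp,$$
where $\psi$ is $C^1$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Solutions in $\inte D$ near $0$ have zero gradient, so they lie on this graph. Choose $\delta>0$ so small that these facts and \eqref{line} apply around $X(z)$ for $\|z\|<\delta$, and that $\|\nabla\psi(z)\|\le\eta$ and $\|\nabla^2f(X(z))-Q\|<2\kappa'$ there. If $\theta>0$ and both $z$ and $z+\theta e$ lie in this ball, then
\begin{equation}\label{push}
X(z+\theta e)-X(z)\in\theta(e+\eta\B)\subset\inte D.
\end{equation}

Let $U:=\{z\in W\mid\|z\|<\delta,\ X(z)\in\inte D\}$. This open set contains $\delta e/2$; let $U_0$ be its component containing that point. If $z\in U$ is near $0$, the segment from $z$ to $z+\delta e/2$ lies in $U$ by \eqref{push}. Hence $z\in U_0$.

The set $U_1:=\{z\in U_0\mid X(z)\in S\}$ is relatively closed in $U_0$. It is nonempty, because $e\in T_S(0)\cap\inte D$ gives solutions in $\inte D$ arbitrarily near $0$. Suppose that $U_1\ne U_0$. By connectedness, $U_1$ has a relative boundary point, and a point $z'\in U_0\setminus U_1$ close to it has a nearest point $z\in U_1$. Put $\nu:=(z'-z)/\|z'-z\|\in W$. Every solution near $X(z)$ has the form $X(z'')$ with $z''\in U_1$, and
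$$\langle\nu,X(z'')-X(z)\rangle=\langle\nu,z''-z\rangle\le\frac{\|z''-z\|^2}{2\|z'-z\|}.$$
Therefore $\dist(\nu,T_S(X(z)))=1$, and \eqref{line} gives $\nabla^2f(X(z))(\nu,\nu)\ge2\kappa'$. Since $Q\nu=0$, this contradicts the choice of $\delta$. Thus $U_1=U_0$.

Now let $u\in S$ be near $0$, let $z$ be its projection onto $W$, and put $\rho:=\|u-X(z)\|$. Suppose that $\rho>0$. With $\theta:=\rho/\eta$, inclusion \eqref{push} gives
$$u':=X(z+\theta e)\in u+\theta(e+2\eta\B)\subset\inte D.$$
So $u'\in S$ and $\nabla f(u')=0$. As $u\to0$, we have $\|u-u'\|=O(\rho)$, and the component of $u-u'$ in $W^\perp$ has norm $(1+o(1))\rho$. Since $Q$ is positive definite on $W^\perp$, for $u$ near $0$ we get the contradiction
$$0=f(u)-f(u')=\tfrac12Q(u-u',u-u')+o(\rho^2)>0.$$
Hence $u=X(z)$. By \eqref{push}, $u$ is the limit of the interior solutions $X(z+\theta e)$ as $\theta\downarrow0$. Thus $\nabla f(u)=0$.

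\emph{Step 4: case {\rm(d)}.} We return to the original coordinates. For $u\in S$ near $\bar x$ and $e\in C(u)$, duality and the formula for the sigma term \cite[Sections 3.2.2 and 5.3.5]{BS} give
\begin{equation}\label{sigma}
\inf_{h\in T^2_\Phi(u;e)}\big\{\nabla f(u)h+\nabla^2f(u)(e,e)\big\}=\nabla^2_{xx}L(u,\lambda(u))(e,e)-2\langle\lambda(u),Vg(u)^\dagger V\rangle,
\end{equation}
where $V=\nabla g(u)e$ and $\dagger$ denotes the pseudoinverse.

Let $\kappa^*<\infty$. Take the pair in Lemma \ref{extremal}, and use the notation of Proposition \ref{expl}(ii) with $H=P^T(\nabla g(\bar x)d)P$. Constant rank means that $y_j^k=0$ for $j\notin J$ and large $k$, and that $\lim y^k_j>0$ for $j\in J$. Let $I_0:=\{i\mid\lim p_i^k>0\}$. Then $\omega_{ij}=\infty$ for $i\in I\setminus I_0$. The value $\varphi_\xi(\nabla g(\bar x)d)$ is finite by Corollary \ref{ndmod}. Hence $H_{ij}=0$ for all $i\notin I_0$ and $j\in J$.

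By nondegeneracy there are $e_k\to d$ such that $H^k:=P_k^T(\nabla g(u_k)e_k)P_k$ agrees with $H$ on $I_0^c\times I_0^c$. For large $k$, the principal submatrix of $H^k$ on $\{i\mid p_i^k=0\}$ is positive semidefinite, because $a_i=0$ on this set. Also $H^k_{jj}=0$ for $j\in J$. Thus $e_k\in C(u_k)$. By \eqref{N}, \eqref{sigma} and \eqref{polar},
$$\nabla^2_{xx}L(u_k,\lambda(u_k))(e_k,e_k)+2\sum_{i\in I_0,\,j\in J}\frac{y_j^k}{p_i^k}(H^k_{ij})^2\ge2\kappa\langle d_k,e_k\rangle^2.$$
The left side tends to $2\kappa^*$ by Corollary \ref{ndmod} and Proposition \ref{expl}(ii). The right side tends to $2\kappa$.
\end{proof}

Thus \eqref{N} is sufficient for nonlinear programs with independent active gradients and at most one active inequality with zero multiplier. Example \ref{ex} has two such inequalities. For nondegenerate semidefinite programs, \eqref{N} is sufficient if \emph{either} the constraint matrix \emph{or} the multiplier has constant rank on $S$.

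In (a) and (b), nondegeneracy cannot be weakened to the Mangasarian--Fromovitz condition. In Example \ref{deg} with $c=0$ we have $C(x)=T_S(x)$ for $x\in S\setminus\{0\}$. At the origin, critical directions have $d_3=0$, and $h_3\ge2d_1^2$ on $T^2_\Phi(0;d)$. Hence (N$_1$) holds there, although $\kappa^*=0$.

Our last result classifies the cones for which \eqref{N} is always sufficient.

\begin{theorem}\label{dich}
For a nonempty closed cone $K\subset\R^m$, not necessarily convex, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item For every problem \eqref{op} and every $\bar x\in S$ with $g(\bar x)=0$ and $\nabla g(\bar x)$ onto, condition \eqref{N} with some $\kappa>0$ implies $\kappa^*>0$.
\item $K$ is a subspace or half of a subspace.
\end{enumerate}
If {\rm(ii)} fails, there is a counterexample to {\rm(i)} with $n=m+1$, $g$ linear and $f$ a polynomial of degree at most six.
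\end{theorem}

\begin{proof}
Under (ii), condition \eqref{eb} holds and $C(\bar x)$ is a subspace or half of one. So (i) follows from Theorem \ref{pos}(b) or (c).

Suppose that (ii) fails. We first find distinct points $a,b\in K$ and a polynomial $\psi$ of degree at most two such that
\begin{equation}\label{psi}
\psi\ge0\text{ on }K,\qquad\psi(a+\theta(b-a))=\gamma\theta(\theta-1)\ \ (\theta\in\R)\quad\text{with }\gamma\ne0.
\end{equation}
If $K$ is nonconvex, Motzkin's theorem \cite{Mo} gives a point $z_0$ with two distinct nearest points $a,b\in K$. Take $\psi(z):=\|z-z_0\|^2-\dist(z_0,K)^2$.

Now let $K$ be convex. Since it is neither an affine set nor half of one, each relative interior point lies on a segment joining two relative boundary points \cite[Theorem 18.4]{R}. Let $a,b$ be the endpoints of such a segment. There are affine functions $l_a,l_b\ge0$ on $K$ which vanish at $a$ and $b$, respectively, and are positive on the relative interior of $K$ \cite[Theorem 11.6]{R}. Take $\psi:=l_al_b$.

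Write $z=a+\theta(b-a)+\nu$ with $\nu\perp(b-a)$, and define the quadratic polynomial $\phi(z):=\psi(z)+\|\nu\|^2$. We claim that, for some $\kappa>0$,
\begin{equation}\label{two}
\phi(z)\ge\kappa\dist(z,\{a,b\})^2\quad\text{for all }z\in K.
\end{equation}
With $\rho:=\min\{|\theta|,|\theta-1|\}$, the squared distance is $\rho^2\|b-a\|^2+\|\nu\|^2$. There is $M>0$ such that
$$|\psi(z)-\gamma\theta(\theta-1)|\le M\|\nu\|(1+|\theta|+\|\nu\|),$$
and we have $|\theta(\theta-1)|\ge\rho(1+|\theta|)/3$. Let $\varepsilon:=\min\{1,|\gamma|/(12M)\}$. If $z\in K$ and $\|\nu\|\le\varepsilon\rho$, then
$$\psi(z)=|\psi(z)|\ge|\gamma|\rho(1+|\theta|)/6\ge|\gamma|\rho^2/6.$$
Otherwise $\|\nu\|^2\ge\varepsilon^2\rho^2$. In both cases \eqref{two} follows.

On $\R^m\times\R$, put $g(z,s):=z$ and
$$f(z,s):=s^4\phi(z/s^2)+s^2\|z-s^2a\|^2.$$
This extends to a polynomial of degree at most six. By \eqref{two}, and by continuity at $s=0$,
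$$f(z,s)\ge\kappa\dist(z,\{s^2a,s^2b\})^2+s^2\|z-s^2a\|^2\quad\text{for all }z\in K,\ s\in\R.$$
Hence $S=\{(s^2a,s)\mid s\in\R\}$. Near any solution with $s\ne0$, feasible points satisfy $f(z,s)\ge\kappa\|z-s^2a\|^2\ge\kappa\dist((z,s),S)^2$. By Corollary \ref{point}, the inequality in \eqref{N} holds at these solutions. At $\bar x=0$ we have $\nabla f(0)=0$ and, for $d=(z,s)\in K\times\R$,
$$\nabla^2f(0)(d,d)=2f(z,0)\ge2\kappa\|z\|^2=2\kappa\dist(d,T_S(0))^2.$$
So \eqref{N} holds. On the other hand, $f(s^2b,s)=s^6\|b-a\|^2$, while $\dist((s^2b,s),S)/s^2\to\|b-a\|$ as $s\to0$ by \eqref{manifold}. Therefore $\kappa^*=0$.
\end{proof}

In this construction, every solution other than $\bar x$ is a second-order weak sharp minimizer with one and the same constant. At $\bar x$, the quadratic Taylor model of $f$ has the same growth with respect to $T_S(\bar x)$. What fails is the size of the neighborhoods on which growth holds, and this is what the test sequences record.

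\section{Conclusions}

Under MSCQ, second-order weak sharp minima of \eqref{op} are characterized by one multiplier rule along the solution set, which also gives the exact growth modulus. The rule contains the neighborhood conditions of \cite{MOYZ}. At the vertex of a cone, those conditions suffice for all problems with surjective constraint Jacobian only when the cone is a subspace or half of one. As in \cite{MOYZ}, our conditions refer to the set $S$. Explicit curvature formulas for second-order cone and semidefinite complementarity sets remain to be found.

\begin{thebibliography}{99}
\bibitem{BGYZZ} M. Benko, H. Gfrerer, J.J. Ye, J. Zhang and J. Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, SIAM J. Optim. 33 (2023), 2625--2653.
\bibitem{BCS} J.F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets, SIAM J. Optim. 9 (1999), 466--492.
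\bibitem{BI} J.F. Bonnans and A.D. Ioffe, Second-order sufficiency and quadratic growth for nonisolated minima, Math. Oper. Res. 20 (1995), 801--817.
\bibitem{BS} J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.
\bibitem{CW} C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, SIAM J. Optim. 28 (2018), 2097--2130.
\bibitem{GYZ} H. Gfrerer, J.J. Ye and J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems, Math. Oper. Res. 47 (2022), 2344--2365.
\bibitem{JHHZ} X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409.
\bibitem{MOYZ} X. Ma, W. Ouyang, J.J. Ye and B. Zhang, On second-order weak sharp minima of general nonconvex set-constrained optimization problems, arXiv:2507.12682.
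\bibitem{MMS} A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, Parabolic regularity in geometric variational analysis, Trans. Amer. Math. Soc. 374 (2021), 1711--1763.
\bibitem{Mo} T. Motzkin, Sur quelques propri\'et\'es caract\'eristiques des ensembles convexes, Atti Accad. Naz. Lincei Rend. 21 (1935), 562--567.
\bibitem{OYZ} W. Ouyang, J.J. Ye and B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem, arXiv:2404.17696.
\bibitem{RB} Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.
\bibitem{R} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{SW} M. Studniarski and D.E. Ward, Weak sharp minima: characterizations and sufficient conditions, SIAM J. Control Optim. 38 (1999), 219--236.
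\bibitem{ZD} X. Zheng and C. Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632.
\end{thebibliography}
\end{document}
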